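\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A concentration dichotomy for the upper order statistics of transitive
Marshall-Olkin distributions under a pairwise condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marshall-Olkin (MO) distribution describes the lifetimes of $n$ components exposed to common shocks. For its L\'evy-frailty subfamily, Barrera and Lagos showed that a tail index $\alpha$ decides whether the last failure times concentrate, and they asked what replaces $\alpha$ for general MO distributions. We answer this question for the MO distributions that have a transitive symmetry group and whose joint failure rates have polynomially small variance across pairs of components. Call severity of a shock minus the logarithm of the fraction of components it spares. If severities are uniformly integrable, as happens under a tail bound of index $\alpha>1$, the last failure times concentrate on the scale $\log n$. If severities have a limiting power tail of index $\alpha<1$, these times have order $(\log n)^\alpha$ and do not concentrate. The pairwise condition is automatic for networks with exchangeable nodes and for symmetry groups whose nontrivial irreducible representations have polynomial dimension. For $1<\alpha<2$, the fluctuations in such networks are at most of order $(\log n)^{1/\alpha}\log\log n$. In general the exponent $1/\alpha$ fails: we construct models satisfying our hypotheses whose fluctuation exponent is at least $2/\alpha-1/\alpha^2$.
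\end{abstract}

\section{Introduction}

This paper concerns the last failure times of a large system whose components are destroyed by common shocks. In the Marshall-Olkin (MO) model~\cite{MO}, each set of components is hit at the times of its own Poisson process, and a component fails the first time it is hit. We ask when the time $T_{n:n}$ of the last of the $n$ failures is asymptotically deterministic.

Barrera and Lagos~\cite{BL} studied this question for the L\'evy-frailty (LFMO) subfamily~\cite{MS}, in which the lifetimes are iid given a subordinator. Suppose that the subordinator has a power tail of index $\alpha$. If $1<\alpha<2$, then $T_{n:n}$ is a multiple of $\log n$ up to stable fluctuations of order $(\log n)^{1/\alpha}$. If $\alpha<1$, then $T_{n:n}/(\log n)^\alpha$ has a nondegenerate limit.\footnote{The arXiv statement of \cite[Theorem 1, part 2]{BL} prints the normalization $(\log n)^{1/\alpha}$. The computation in its proof uses $(\log n)^\alpha$, which is the correct one.} They conjectured that general MO distributions show a similar dichotomy, governed by the frequency of massive shocks, and they posed the problem of finding the quantity that takes over the role of $\alpha$.

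The difficulty comes from geometry. In an LFMO system only the number of survivors matters for the future. When shocks follow locations, suppliers or the nodes of a network, it also matters which components survive. The survivors may gather in a few clusters that a single moderate shock can destroy, and their expected number need not locate the last failure.

\paragraph{Main contributions}
We work with MO distributions that are \emph{transitive}, so that all components play the same role, and whose joint failure rates have polynomially small variance across pairs of components. The latter is a condition on the bivariate marginals alone.

First, we prove the conjectured dichotomy for this class (Theorem~\ref{thm:main}). The role of $\alpha$ is played by the tail index of the \emph{severity} $-\log(1-|V|/n)$ of a shock $V$. Shocks may have any shape and may hit a positive fraction of the system. Neither of our two structural assumptions can be removed.

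Second, we show that symmetry often supplies the pairwise condition. It holds for every MO distribution on the links of a complete network that is invariant under relabeling the nodes. There the LFMO bound on the fluctuations persists up to a factor $\log\log n$ (Theorem~\ref{thm:net}). It also holds whenever the symmetry group has no small nontrivial representation. As a consequence, covering $\mathrm{SL}_2(\FF_p)$ by random translates of any nonempty set of density at most $1/2$ has a sharp threshold (Corollary~\ref{cor}).

Third, we show where the analogy with the LFMO family ends (Theorem~\ref{thm:ex}). Under a tail bound of index $\alpha\in(1,2)$, the fluctuation exponent can reach $2/\alpha-1/\alpha^2$, which exceeds $1/\alpha$. At $\alpha=1$, concentration can fail even though every shock spares $n^{1-o(1)}$ components.

\paragraph{Literature review}
The variable $T_{n:n}$ is the time needed to cover a finite set by iid random subsets. Aldous~\cite{Al} proved that such a time concentrates exactly when the last uncovered set could, on average, be covered afresh in negligible time. He noted that this condition is hard to check without more structure. Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM} gave checkable pairwise conditions by the second moment method. Their Theorems 3.3 and 3.4 yield concentration at the value predicted by the first moment, and tolerate $n^{1+o(1)}$ strongly correlated pairs. We tolerate $n^{2-c}$ such pairs for any $c>0$, as well as heavy-tailed severities, and we prove concentration without locating the threshold.

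The general theory of sharp thresholds~\cite{Fr,KLLM,FM} attributes a failure of concentration to bounded families of influential shocks, which then have to be excluded in each model. For perceptron models, concentration has been obtained by estimating the effect of one extra constraint on the truncated logarithm of the number of solutions~\cite{Ta,Xu,NS}. Our Lemma~\ref{lem:amp} follows that idea, with the number of survivors replaced by a capacity, in the spirit of Lyons~\cite{Ly}. We also use the spectral view of noise sensitivity~\cite{BKS} and the multiplicity argument for quasirandom groups~\cite{Go}. The main new step is Lemma~\ref{lem:key}, which produces large capacity from survival.

\paragraph{Notation}
Limits are taken as $n\to\infty$, possibly along a subsequence of dimensions. We abbreviate $h=\log n$ and $a\wedge b=\min(a,b)$. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from $0$ and $\infty$. An event holds \emph{with high probability} when its probability tends to one. For a nonnegative vector $w$ we put $|w|=\sum_iw_i$.

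\paragraph{Organization of this paper}
Section~\ref{sec:prel} introduces the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} contains the construction that proves Theorem~\ref{thm:ex}. The other results are proved in Section~\ref{sec:proof}, with two lemmas deferred to the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Transitive Marshall-Olkin distributions}

\begin{definition}[Transitive MO distribution]
For each nonempty $V\subseteq\{1,\dots,n\}$, let the shock $V$ occur according to a Poisson process of rate $\lambda_V\ge0$, independently for different $V$. Let $T_i$ be the first time at which a shock containing $i$ occurs. The law of $(T_1,\dots,T_n)$ is an MO distribution. It is transitive if the rates are invariant under a transitive group of permutations of the components. In that case we choose the unit of time so that $\sum_{V\ni i}\lambda_V=1$ for all $i$.
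\end{definition}

We denote the order statistics by $T_{1:n}\le\dots\le T_{n:n}$, the set of survivors by $U_t=\{i:T_i>t\}$, and its size by $Z_t$. The $\sigma$-algebra generated by the shocks up to time $t$ is $\cF_t$.

\begin{definition}[Severity]
Let $p_V=|V|/n$. The severity of $V$ is $x_V=-\log(1-p_V)\in(0,\infty]$. We write $\Pi_n(x)=\sum_{V:\,x_V\ge x}\lambda_V$, and we let $S_t$ be the total severity of the shocks that occur up to time $t$.
\end{definition}

Thus every MO distribution carries a subordinator $S$. Since $\sum_V\lambda_Vp_V=1$ and $x\le(1+x)(1-e^{-x})$, we have
\begin{equation}\label{eq:small}
\sum_{V:\,x_V\le M}\lambda_Vx_V\le1+M\qquad\text{for all }M>0.
\end{equation}

Let $\lambda_{ij}=\sum_{V\ni i,j}\lambda_V$ be the rate at which $i$ and $j$ are hit together. Its mean over all $n^2$ pairs is $\bar\lambda=\sum_V\lambda_Vp_V^2$. Define
\[
k(i,j)=\lambda_{ij}-\bar\lambda,\qquad \theta_n=\frac1{n^2}\sum_{i,j}k(i,j)^2 .
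\]
By transitivity, $\sum_{V\ni i}\lambda_Vp_V=\bar\lambda$ for every $i$. Hence
\begin{equation}\label{eq:gram}
k(i,j)=\sum_V\lambda_V\,(\one_V(i)-p_V)(\one_V(j)-p_V).
\end{equation}
In particular, $k$ is positive semidefinite, its rows sum to zero, and $|k|\le1$.

\subsection{Order statistics and the severity subordinator}

The first two moments of $Z_t$ give the following comparison.

\begin{proposition}\label{prop:mom}
For a transitive MO distribution and all $t,y\ge0$,
\[
\PP(Z_t\ge1,\ S_t>h+y)\le e^{-y},\qquad
\EE\big(Z_t/n-e^{-S_t}\big)^2\le\theta_n^{1/2}.
\]
\end{proposition}

\begin{proof}
Given the sizes of the shocks, transitivity shows that $Z_t$ has conditional mean $ne^{-S_t}$. This gives the first bound. It also shows that the expectation in the second bound equals
\[
\EE(Z_t/n)^2-\EE e^{-2S_t}=\frac1{n^2}\sum_{i,j}\big(e^{-t(2-\lambda_{ij})}-e^{-t(2-\bar\lambda)}\big).
\]
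The map $a\mapsto e^{-t(2-a)}$ is $1$-Lipschitz on $[0,1]$, so the Cauchy-Schwarz inequality finishes the proof.
\end{proof}

If $\theta_n\le n^{-c}$, Chebyshev's inequality now yields
\begin{equation}\label{eq:lower}
\PP\big(S_t\le ch/5,\ Z_t<n^{1-c/5}/2\big)\le4n^{-c/10}.
\end{equation}
Roughly, the last failure occurs while $S$ climbs from $ch/5$ to $h$. This fixes its order of magnitude but says nothing about concentration.

\section{Main results}\label{sec:main}

We consider sequences of transitive MO distributions and the following hypotheses.
\begin{description}
\item[Hypothesis (P$_c$)] $\theta_n\le n^{-c}$ for all large $n$, where $c\in(0,1)$ is fixed.
\item[Hypothesis (A$_\alpha$)] $\Pi_n(x)\le Ax^{-\alpha}$ for $1\le x\le\log n$, where $A$ does not depend on $n$.
\item[Hypothesis (U)] $\displaystyle\lim_{M\to\infty}\limsup_n\sum_{V:\,x_V>M}\lambda_V(x_V\wedge\log n)=0$.
\end{description}
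Hypothesis (U) is the analogue of a finite mean. It follows from (A$_\alpha$) for any $\alpha>1$. Since $T_{n:n}$ has a continuous law, for $n\ge3$ we can define $t_n$ by
\[
\PP(T_{n:n}>t_n)=1/\log n .
\]

\begin{theorem}\label{thm:main}
Consider transitive MO distributions that satisfy {\rm(P$_c$)}. Let $1\le m_n\le n$ be integers with $\log(n-m_n+1)=o(\log n)$.
\begin{enumerate}
\item If {\rm(U)} holds, then $\EE T_{n:n}\asymp\log n$ and
\[
\frac{T_{m_n:n}}{\EE T_{n:n}}\longrightarrow1\quad\text{in probability.}
\]
If {\rm(A$_\alpha$)} holds with $\alpha\in(1,2)$, there is also a constant $\kappa=\kappa(\alpha,c)>0$ such that $(T_{n:n}-t_n)/(\log n)^{1-\kappa}\to0$ in probability.

\item Suppose that {\rm(A$_\alpha$)} holds with $\alpha\in(0,1)$, and that $h^\alpha\Pi_n(yh)\to By^{-\alpha}$ for some $B>0$ and all $y\in(0,1)$. Let $\sigma$ be the driftless stable subordinator with L\'evy tail $By^{-\alpha}$, and let $\zeta=\sigma_1^{-\alpha}$. Then, for every $s>0$, all limit points of
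\[
\PP\big(T_{m_n:n}>s(\log n)^\alpha\big)
\]
lie between $\PP((c/5)^\alpha\zeta>s)>0$ and $\PP(\zeta>s)<1$. In particular, there are no constants $a_n$ such that $T_{m_n:n}/a_n\to1$ in probability.
\end{enumerate}
\end{theorem}

The idea behind part 1 is that a system with a moderate chance of being alive at time $t$ must, slightly earlier, have many nearly uncorrelated survivors. An ordinary shock is very unlikely to hit all of them.

The next two results need no assumption on the pairwise rates. In the first, $d=2$ is the case of the links of a complete network.

\begin{theorem}\label{thm:net}
Fix $d\ge2$. Let the components be the $d$-element subsets of a set of $N$ nodes, and let the rates be invariant under all permutations of the nodes. Then {\rm(P$_c$)} holds for every $c<1/d$. If {\rm(A$_\alpha$)} holds with $\alpha\in(1,2)$, there is a constant $C$ such that, with high probability,
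\[
0\le t_n-T_{n:n}\le C(\log n)^{1/\alpha}\log\log n .
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose that the rates are invariant under a transitive group whose nontrivial irreducible representations all have dimension at least $n^c$. Then {\rm(P$_c$)} holds, so Theorem~\ref{thm:main} applies.

In particular, for each prime $p$ let $A_p\subset\mathrm{SL}_2(\FF_p)$ be a nonempty set of density at most $1/2$. The number of independent uniform left translates of $A_p$ needed to cover the group, divided by its mean, tends to $1$ in probability as $p\to\infty$.
\end{corollary}

The exponent in Theorem~\ref{thm:net} does not extend to the setting of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:ex}
Let $\alpha\in[1,2)$. Along a sequence of dimensions $n\to\infty$ there are transitive MO distributions that satisfy {\rm(P$_{1/25}$)} and {\rm(A$_\alpha$)}, have all severities $o(\log n)$, and admit times $s_n<s_n'=O(\log n)$ with
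\[
\PP(T_{n:n}\le s_n)\ge\frac13,\qquad \PP(T_{n:n}>s_n')\ge\frac13,\qquad
s_n'-s_n\asymp\frac{(\log n)^{2/\alpha-1/\alpha^2}}{(\log\log n)^{2-2/\alpha}} .
\]
In particular, {\rm(A$_1$)} cannot replace {\rm(U)} in Theorem~\ref{thm:main}.
\end{theorem}

\paragraph{Remarks on the results}
\begin{enumerate}
\item Exchangeable MO distributions have $\theta_n\le1/(n-1)$. In the LFMO family, a jump $y$ of the subordinator spares a $\mathrm{Binomial}(n,e^{-y})$ number of components. For $1\le x\le h$ and $y\le x/2$, Chebyshev's inequality shows that the resulting severity reaches $x$ with probability $O((y\wedge1)n^{-1/2})$. So a L\'evy tail $O(x^{-\alpha})$ implies (A$_\alpha$). By~\cite{BL}, the exponent $1/\alpha$ in Theorem~\ref{thm:net} therefore cannot be lowered.

\item Since $\theta_n$ is a variance, (P$_c$) holds for some $c$ in every translation invariant model on a torus $(\mathbb Z/N\mathbb Z)^d$ with $|\lambda_{ij}-a_n|\le C(1+\mathrm{dist}(i,j))^{-b}$. Here $d$, $C$ and $b>0$ are fixed and the constants $a_n$ are arbitrary.

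\item Hypothesis (P$_c$) cannot be weakened to $\theta_n\to0$. On $\{0,1\}^d$, let each of the $2d$ facets be a shock of rate $1/d$; this is random $1$-SAT. All severities equal $\log2$, and $\theta_n=1/(4d)$. However,
\[
\PP(T_{n:n}>s\sqrt d)=\big(1-(1-e^{-s/\sqrt d})^2\big)^d\to e^{-s^2}.
\]

\item Transitivity cannot be weakened to equality of the marginals. Give about $n^{3/4}$ components individual shocks of rate $1-1/h$ and one common shock of rate $1/h$. Split the others into about $\sqrt n$ nearly equal blocks, each a shock of rate $1$. Then $\theta_n=O(n^{-1/2})$ and all severities tend to zero. Yet $T_{n:n}/h$ converges in law to $\max(1/2,\xi\wedge3/4)$, with $\xi$ standard exponential.

\item A min-stable multivariate exponential vector has, at each fixed time, the same law of survivors as the MO vector with the same extremal coefficients; see~\cite{SS}. Theorems~\ref{thm:main} and~\ref{thm:net} thus apply to such a vector whenever its associated MO distribution satisfies their hypotheses.
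\end{enumerate}

\paragraph{Extensions.}
We do not identify $t_n$, and our value of $\kappa$ is small. Theorem~\ref{thm:ex} shows that for $c\le1/25$ one cannot take $\kappa>(1-1/\alpha)^2$. We leave open whether every smaller $\kappa$ is admissible.

\section{An example with large fluctuations}\label{sec:ex}

In this section we prove Theorem~\ref{thm:ex}. In our model a component can escape certain shocks by matching a label that they carry. For a long period all survivors have to match many labels, and during that period one rare shock is fatal.

Let $m\to\infty$ through powers of $2$, and let $\FF$ be the field with $m$ elements. Put
\[
K=\lceil m^{\alpha-1}(\log m)^{2\alpha-1}\rceil,\qquad L=mK\log_2m,\qquad b=\lfloor (L/m)^{1/\alpha}/10\rfloor .
\]
Then $K,b\to\infty$ and $m\asymp L^{1/\alpha}(\log L)^{-2}$. Also,
\begin{equation}\label{eq:bm}
bm\le L/10,\qquad bm\asymp L^{2/\alpha-1/\alpha^2}(\log L)^{-2+2/\alpha},\qquad L^{2/3}=o(bm).
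\end{equation}
Set $s=L-3bm/4$ and $s'=L-bm/2$, so that $s>0.9L$ and $s/s'>0.97$.

The components are the triples $(y,y',z)$ with $y,y'\in\FF_2^L$ and $z=(z_i)_{i\in\FF}\in(\FF^K)^m$. Thus $n=2^{3L}$. Let $\mathcal C\subset\FF^m$ be the Reed-Solomon code formed by the evaluations of the polynomials of degree less than $m/8$. There are three kinds of shocks. All choices below are uniform and independent.
\begin{enumerate}
\item[(a)] At rate $1$, choose an affine hyperplane $W\subset\FF_2^L$. Spare the components with $y\in W$.
\item[(b)] At rate $m/s'$, choose a label $(i,v)\in\FF\times\FF^K$ and affine subspaces $W,W'\subset\FF_2^L$ of codimension $b$. Spare the components with $z_i\ne v$ and $y\in W$, and those with $z_i=v$ and $y'\in W'$.
\item[(c)] At rate $1/L$, choose nonconstant affine maps $\psi_i:\FF^K\to\FF$. Spare the components with $(\psi_i(z_i))_i\in\mathcal C$.
\end{enumerate}

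\begin{proof}[Proof of Theorem~\ref{thm:ex}]
We first check the hypotheses. The rates are translation invariant. The marginal failure rate tends to $1/2$, so normalizing time changes only constants. The three severities are $\log2$, $b\log2$ and $\frac78m\log m$, all of which are $o(L)$. The rates of (b) and (c) are $O(b^{-\alpha})$ and $O((m\log m)^{-\alpha})$, which gives (A$_\alpha$).

By \eqref{eq:gram}, the eigenvalue of $k/n$ at a nontrivial character $\chi$ is $\sum_V\lambda_V|\widehat{\one_V}(\chi)|^2$, where Fourier coefficients are averages. These eigenvalues have sum at most $1$, and their squares have sum $\theta_n$. The total rate of shocks is bounded. Hence $\theta_n$ is at most a constant times the largest probability, over nontrivial $\chi$ and the three kinds, that $\widehat{\one_V}(\chi)\ne0$.

For (a) this probability is at most $2^{1-L}$. For (b), the indicator of the spared set equals
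\[
2^{-b}+\I{z_i\ne v}(\one_W(y)-2^{-b})+\I{z_i=v}(\one_{W'}(y')-2^{-b}).
\]
So the $y$-part of $\chi$ must be nontrivial and constant on $W$, or the $y'$-part must be nontrivial and constant on $W'$. This has probability at most $2^{b+1-L}$.

For (c), the indicator of the spared set is a combination of the characters $\chi_0(\sum_ia_i\psi_i(z_i))$ with $a\in\mathcal C^\perp$, where $\chi_0$ is a fixed nontrivial additive character of $\FF$. Any $m/8$ coordinates of a codeword can be prescribed, so each nonzero $a\in\mathcal C^\perp$ has more than $m/8$ nonzero entries. At these entries the linear parts of the $a_i\psi_i$ are independent uniform nonzero forms. The probability is therefore at most $m^m(m^K-1)^{-m/8}=2^{-L/8+o(L)}$. Altogether $\theta_n\le n^{-1/24+o(1)}$.

Next we show that, with high probability, some component survives the shocks (a) and (b) up to time $s'$. With high probability there are at most $s'+L^{2/3}$ shocks (a) and at most $1.01m$ shocks (b). Moreover at least $0.62m$ indices $i$ occur in their labels, since each index occurs independently with probability $1-e^{-1}>0.63$. Choose $z$ to match one label at each of these indices. The constraints on $y$ then have total codimension at most
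\[
s'+L^{2/3}+0.39bm\le L-0.1bm,
\]
and those on $y'$ have total codimension at most $L/5$. Independent uniform affine subspaces of total codimension at most $L-j$ intersect with probability at least $1-2^{-j}$, because with that probability their defining forms are linearly independent. So a survivor exists with high probability. Independently, there is no shock (c) by time $s'$ with probability at least $e^{-1}$. Thus $\PP(T_{n:n}>s')\ge e^{-1}-o(1)$.

Finally we show that a shock (c) is fatal by time $s$. With high probability, by that time there are at least $s-L^{2/3}$ shocks (a) and between $0.96m$ and $2m$ shocks (b), and the labels are distinct. Condition on these numbers and labels. Given a component, let $J$ be the set of shocks (b) whose label it matches. There are at most $2^{2m}$ possible sets $J$.

For a fixed $J$ with $|J|<m/5$, the expected number of $y$ that satisfy the constraints of the shocks (a), and of the shocks (b) outside $J$, is at most
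\[
2^{L-(s-L^{2/3})-0.76bm}=2^{-0.01bm+L^{2/3}}.
\]
A fixed $J$ with $|J|\ge m/5$, if it can be matched at all, prescribes at least $m/5$ coordinates $z_i$. Under a shock (c), the corresponding values $\psi_i(z_i)$ are independent and uniform. They extend to a codeword with probability at most $m^{m/8-m/5}$.

Both bounds are $o(2^{-2m})$. Hence, given that a shock (c) occurs by time $s$, with high probability no component survives. So $\PP(T_{n:n}\le s)\ge1-e^{-0.9}-o(1)$. Since $s'-s=bm/4$, the theorem follows from \eqref{eq:bm}.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Elements of the proof}

Define the \emph{energy} of a nonnegative vector $w$ and the \emph{log-capacity} of a nonempty set $U$ by
\[
\cE(w)=\sum_{i,j}k(i,j)^2w_iw_j,\qquad
\ell(U)=-\log\min\{\cE(\mu):\mu\text{ is a probability on }U\},
\]
and put $\ell(\emptyset)=0$. The energy is increasing in $w$ and at most $|w|^2$. By the Schur product theorem it is a sum of squares of linear forms. The function $\ell$ is nonnegative and increasing in $U$. By \eqref{eq:gram}, every probability $\mu$ satisfies
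\begin{equation}\label{eq:disc}
\sum_V\lambda_V(\mu(V)-p_V)^2=\sum_{i,j}k(i,j)\mu_i\mu_j\le\cE(\mu)^{1/2}.
\end{equation}
So a set of large capacity carries a measure that most shocks hit in the same proportion as the whole system.

The plan has three ingredients. The first obtains capacity from random weights. Its proof is in the appendix.

\begin{lemma}\label{lem:w}
Let $U$ be a random set and $w$ a random nonnegative vector supported on $U$. Suppose that $|w|\le1$, $\EE|w|\ge a>0$ and $\EE\cE(w)\le\rho$, where $\rho>0$. Then $\ell(U)\ge\log(a^3/(16\rho))$ with probability at least $a/4$.
\end{lemma}

The second says that even a small chance of large capacity makes survival likely. It is also proved in the appendix. Let $g(y)=\min(y,y^2)$, and put
\[
G_n(\beta)=\sum_V\lambda_V\,g\big(\beta(x_V\wedge h)\big),\qquad
H_n(\beta,R)=256\,G_n(\beta)+64R^2e^{-R/4}.
\]

\begin{lemma}\label{lem:amp}
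Consider a transitive MO distribution, and let $1\le R\le h$ and $0<\beta\le1$. If $\PP(\ell(U_t)\ge2R)\ge e^{-u}$, then
\[
\PP(T_{n:n}\le t)\le\frac{u+tH_n(\beta,R)}{\beta R}.
\]
\end{lemma}

We need two estimates on $G_n$. By \eqref{eq:small},
\[
G_n(\beta)/\beta\le\beta M(1+M)+\sum_{V:\,x_V>M}\lambda_V(x_V\wedge h).
\]
Under (A$_\alpha$), integration by parts gives $G_n(\beta)\le(2+A)\beta^2+A\beta^\alpha\int_0^\infty g'(y)y^{-\alpha}dy$. The integral is finite for $1<\alpha<2$. Therefore
\begin{align}
&\lim_{\beta\downarrow0}\limsup_nG_n(\beta)/\beta=0&&\text{under (U)},\label{eq:GU}\\
&G_n(\beta)\le C\beta^\alpha\quad(0<\beta\le1)&&\text{under (A$_\alpha$) with }1<\alpha<2.\label{eq:GA}
\end{align}

The third ingredient is an alternative. On going back slightly in time, either the number of survivors can be larger by a power of $n$, or their capacity can be large. For $0<\gamma\le1/2$ define
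\[
\eta=\frac{\log(1-\gamma)}{\log\gamma},\qquad\text{so that}\qquad\gamma^\eta=1-\gamma,\quad\frac{\gamma}{\log(1/\gamma)}\le\eta\le1 .
\]

\begin{lemma}\label{lem:key}
Consider a transitive MO distribution with $\theta_n\le n^{-c}$. Let $z,u\ge1$ and $8u/\eta\le v\le ch/4$. If
\[
\PP(Z_t\ge z)\ge e^{-u}\qquad\text{and}\qquad\PP\big(Z_{(1-\gamma)t}\ge zn^{c/4}\big)\le e^{-v},
\]
then $\PP\big(\ell(U_{(1-\gamma)t})\ge\eta v\big)\ge e^{-3u}$.
\end{lemma}

\begin{proof}
Let $f$ be the uniform probability on $U_t$ if $Z_t\ge z$, and let $f=0$ otherwise. For $0\le s\le1$ put
\[
w^{(s)}=\EE[f\mid\cF_{st}],\qquad Q(s)=\EE\,\cE(w^{(s)}).
\]
The vector $w^{(s)}$ is supported on $U_{st}$. Its mass is at most $1$ and has mean at least $e^{-u}$.

We first bound $Q(\gamma)$. Let $U'$ be the set of components not hit during $(\gamma t,t]$, and let $Z'=|U'|$. This set contains $U_t$, has the law of $U_{(1-\gamma)t}$, and is independent of $\cF_{\gamma t}$. Write $f=f'+f''$, where $f'=f\I{Z'<zn^{c/4}}$. With the convention $0/0=0$,
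\[
f_i'\le n^{c/4}\,\I{i\in U'}/Z'.
\]
By transitivity, $\EE[\I{i\in U'}/Z']\le1/n$. Every coordinate of $\EE[f'\mid\cF_{\gamma t}]$ is therefore at most $n^{c/4-1}$, and the energy of this vector is at most $n^{c/2}\theta_n\le e^{-2v}$. By independence, $\EE[f''\mid\cF_{\gamma t}]$ has mass at most $e^{-v}$, so its energy is also at most $e^{-2v}$. Hence $Q(\gamma)\le4e^{-2v}$.

We now transfer this bound from $\gamma$ to $1-\gamma$. The vector $f$ is a bounded function of the independent Poisson counts of the shocks at time $t$. Expand it in the orthogonal basis of products of monic Charlier polynomials. A product of total degree $j$ is a martingale in time, and its second moment at time $t$ is proportional to $t^j$. Since $\cE$ is a sum of squares of linear forms, it follows that
\[
Q(s)=\sum_{j\ge0}q_js^j,\qquad q_j\ge0,\qquad\sum_jq_j=Q(1)\le1 .
\]
H\"older's inequality gives $Q(1-\gamma)=Q(\gamma^\eta)\le Q(\gamma)^\eta\le4e^{-2\eta v}$.

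Apply Lemma~\ref{lem:w} to $w^{(1-\gamma)}$. With probability at least $e^{-u}/4\ge e^{-3u}$,
\[
\ell(U_{(1-\gamma)t})\ge2\eta v-3u-\log64\ge\eta v .\qedhere
\]
\end{proof}

The number of survivors can be multiplied by $n^{c/4}$ only boundedly many times. This lets us combine the last two lemmas.

\begin{proposition}\label{prop:main}
Consider a transitive MO distribution with $\theta_n\le n^{-c}$, and let $r=\lfloor4/c\rfloor+1$. Suppose that
\[
u_0\ge1,\qquad u_{j+1}\ge8u_j/\eta\quad(0\le j<r),\qquad u_r\le ch/4 .
\]
Let $R_j=\eta u_{j+1}/2$ and $\beta_j\in(0,1]$. If $\PP(T_{n:n}>t)\ge e^{-u_0}$, then
\begin{equation}\label{eq:master}
\PP\big(T_{n:n}\le(1-\gamma)^rt\big)\le\max_{0\le j<r}\frac{3u_j+tH_n(\beta_j,R_j)}{\beta_jR_j}.
\end{equation}
\end{proposition}

\begin{proof}
The inequality $\PP(Z_{(1-\gamma)^jt}\ge n^{jc/4})\ge e^{-u_j}$ holds for $j=0$. It fails for $j=r$, because $n^{rc/4}>n$. Choose $j<r$ such that it holds for $j$ and fails for $j+1$. Lemma~\ref{lem:key} gives
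\[
\PP\big(\ell(U_{(1-\gamma)^{j+1}t})\ge2R_j\big)\ge e^{-3u_j}.
\]
Since $4\le R_j\le h$, we may apply Lemma~\ref{lem:amp} at the time $(1-\gamma)^{j+1}t$, which lies between $(1-\gamma)^rt$ and $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The first step is to show that $t_n\asymp h$. The union bound $\PP(T_{n:n}>t)\le ne^{-t}$ gives $t_n\le2h$. It also shows that $T_{n:n}/h$ is uniformly integrable. By (U) and \eqref{eq:small}, for large $n$,
\[
\EE(S_t\wedge h)\le t\sum_V\lambda_V(x_V\wedge h)\le Ct .
\]
Markov's inequality and \eqref{eq:lower} then give $\PP(T_{n:n}>c'h)\ge1/2$ for some $c'>0$ and all large $n$. Hence $t_n\ge c'h$.

The second step is concentration under (U). Fix $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1/8)$, and set $\delta_r=c/4$. For $j=r-1,\dots,0$ in turn, use \eqref{eq:GU} to choose $\beta_j\in(0,1]$ such that
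\[
\limsup_nG_n(\beta_j)\le\varepsilon\eta\beta_j\delta_{j+1}=:\delta_j .
\]
For large $n$, Proposition~\ref{prop:main} applies with $u_j=\delta_jh$ and $t=t_n$. Since $R_j\asymp h$, the exponential term of $H_n$ is negligible, and
\[
\limsup_n\PP\big(T_{n:n}\le(1-\gamma)^rt_n\big)\le\max_j\frac{3\delta_j+512\delta_j}{\beta_j\eta\delta_{j+1}/2}=1030\,\varepsilon .
\]
Here $\varepsilon$ and $\gamma$ are arbitrarily small and $r$ is fixed. As $\PP(T_{n:n}>t_n)\to0$, we obtain $T_{n:n}/t_n\to1$ in probability. Uniform integrability gives $\EE T_{n:n}/t_n\to1$.

The third step treats the other order statistics. At the stopping time $T_{m_n:n}$ at most $n-m_n$ components are alive, and each has a standard exponential residual lifetime. Hence
\[
\PP\big(T_{n:n}-T_{m_n:n}>\log(n-m_n+1)+y\big)\le e^{-y},
\]
and $(T_{n:n}-T_{m_n:n})/h\to0$ in probability.

The last step is the bound under (A$_\alpha$). Put $a=1-1/\alpha$ and
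\[
b_j=\tfrac12(a/2)^j,\qquad\kappa=b_r/3,\qquad\gamma=h^{-2\kappa},\qquad u_j=h^{1-b_j},\qquad\beta_j=h^{-b_j/\alpha}.
\]
Then $\eta\ge h^{-2\kappa}/\log h$, and
\begin{equation}\label{eq:ratio}
\frac{u_j}{\beta_j\eta u_{j+1}}=\frac{h^{-ab_j+b_{j+1}}}{\eta}=\frac{h^{-b_{j+1}}}{\eta}\le h^{-\kappa}\log h\longrightarrow0 .
\end{equation}
In particular, the conditions of Proposition~\ref{prop:main} hold at $t=t_n$ for large $n$. By \eqref{eq:GA} and $4\sqrt h\le R_j\le h$, we have $t_nH_n(\beta_j,R_j)=O(u_j)$. So \eqref{eq:ratio} shows that the right-hand side of \eqref{eq:master} tends to zero. With high probability, therefore,
\[
0\le t_n-T_{n:n}\le r\gamma t_n\le2rh^{1-2\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The L\'evy tail of $s\mapsto S_{sh^\alpha}/h$ converges on $(0,1)$ to that of $\sigma$. By \eqref{eq:small} and (A$_\alpha$), the jumps of this process that are smaller than $\varepsilon$ contribute a mean $O(h^{\alpha-1}+\varepsilon^{1-\alpha})$ per unit time. Consequently, for $s>0$ and $y\in(0,1)$,
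\begin{equation}\label{eq:stable}
\PP(S_{sh^\alpha}\le yh)\longrightarrow\PP(\sigma_s\le y)=\PP(y^\alpha\zeta>s).
\end{equation}
The lower bound follows from \eqref{eq:lower} and \eqref{eq:stable} with $y=c/5$, because $n-m_n<n^{1-c/5}/2$ for large $n$.

For the upper bound, let $0<\varepsilon<s$ and $0<\delta<1/2$. Proposition~\ref{prop:mom} and the stationarity of the increments of $S$ give
\begin{align*}
\PP(T_{n:n}>sh^\alpha)&\le\PP\big(S_{sh^\alpha}\le(1+\delta)h\big)+n^{-\delta}\\
&\le\PP\big(S_{(s-\varepsilon)h^\alpha}\le(1-\delta)h\big)+\PP(S_{\varepsilon h^\alpha}\le2\delta h)+n^{-\delta}.
\end{align*}
Let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. By \eqref{eq:stable} the bound tends to $\PP(\zeta>s)$.

Finally, $\zeta$ charges every interval of $(0,\infty)$. So no subsequence of $T_{m_n:n}/h^\alpha$ converges in probability to a constant in $[0,\infty]$, which proves the last assertion.
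\end{proof}

\subsection{Proof of Theorem~\ref{thm:net} and Corollary~\ref{cor}}

For networks we replace Lemma~\ref{lem:key} by the Loomis-Whitney inequality, in the following form~\cite{Fi}. Let $A_1,\dots,A_M$ be events determined by $M\ge2$ independent variables, where $A_b$ does not depend on the $b$-th variable. Then $\PP(\bigcap_bA_b)^{M-1}\le\prod_b\PP(A_b)$.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
The kernel $k$ takes a single value on pairs of disjoint components. Its rows sum to zero, and a component meets a fraction $O(1/N)$ of the others, so this value is $O(1/N)$. Hence every nonnegative $w$ with $|w|\le1$ satisfies
\begin{equation}\label{eq:deg}
\cE(w)\le d\max_v\sum_{e\ni v}w_e+O(N^{-2}),
\end{equation}
where $v$ ranges over nodes and $e$ over components. Taking $w$ uniform gives $\theta_n=O(1/N)=O(n^{-1/d})$.

Split $[0,t_n]$ into $M=\lfloor h^{1-1/\alpha}/\log h\rfloor$ equal intervals. Let $\EE_b$ denote integration over the shocks of the $b$-th interval, and let $\varepsilon=N^{-1/(2M)}$. Let $f$ be the uniform probability on $U_{t_n}$, or zero if this set is empty. Put $D_v=\sum_{e\ni v}f_e$. By symmetry $\EE D_v\le d/N$, so $\PP(\EE_bD_v>\varepsilon)\le d/(N\varepsilon)$. The Loomis-Whitney inequality gives
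\[
\PP(\text{some $v$ has }\EE_bD_v>\varepsilon\text{ for all }b)\le N\Big(\frac d{N\varepsilon}\Big)^{M/(M-1)}\le d^2\varepsilon=o(1/h).
\]

For a set $I$ of $d$ intervals, define
\[
f^I_e=f_e\,\one\{\text{each $v\in e$ has some $b\in I$ with }\EE_bD_v\le\varepsilon\}.
\]
Since $\PP(U_{t_n}\ne\emptyset)=1/h$, we have $\sum_I\EE|f^I|\ge1/(2h)$ for large $n$. Fix $I$ with $\EE|f^I|\ge a:=1/(2hM^d)$, and let $w=(\prod_{b\in I}\EE_b)f^I$.

The vector $w$ is supported on the set of components that are not hit outside the intervals of $I$. This set has the law of $U_{(1-d/M)t_n}$. Moreover,
\[
\sum_{e\ni v}f^I_e\le\sum_{b\in I}D_v\I{\EE_bD_v\le\varepsilon},
\]
and applying $\EE_b$ to the $b$-th term gives at most $\varepsilon$. So $\sum_{e\ni v}w_e\le d\varepsilon$ for every $v$, and $\cE(w)=O(\varepsilon)$ by \eqref{eq:deg}.

Let $R=(\log N)/(8M)\asymp h^{1/\alpha}\log h$ and $u=\log(4/a)\asymp\log h$. Lemma~\ref{lem:w} shows that, with probability at least $e^{-u}$,
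\[
\ell(U_{(1-d/M)t_n})\ge4R-O(\log h)\ge2R .
\]
Now use Lemma~\ref{lem:amp} with $\beta=(u/h)^{1/\alpha}$, together with \eqref{eq:GA}. We get
\[
\PP\big(T_{n:n}\le(1-d/M)t_n\big)=O\Big(\frac u{\beta R}\Big)=O\big((\log h)^{-1/\alpha}\big).
\]
Since $dt_n/M=O(h^{1/\alpha}\log h)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The matrix $k/n$ is positive semidefinite, has trace at most $1$, commutes with the group, and annihilates the constants. By transitivity, the eigenspace of a nonzero eigenvalue contains no nonzero invariant vector, so its dimension is at least $n^c$. All eigenvalues are therefore at most $n^{-c}$. The sum of their squares is $\theta_n$, and so $\theta_n\le n^{-c}$.

The group $\mathrm{SL}_2(\FF_p)$ has order $n=p^3-p$. By a theorem of Frobenius, its nontrivial irreducible representations have dimension at least $(p-1)/2$. Give each of the $n$ translates of $A_p$ the rate $1/|A_p|$. All severities are at most $\log2$, so part 1 of Theorem~\ref{thm:main} applies with $c=1/4$. Shocks occur at total rate $n/|A_p|\ge2$. The law of large numbers for the Poisson process and Wald's identity transfer the conclusion to the number of shocks up to time $T_{n:n}$.
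\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:w} and~\ref{lem:amp}}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
We have $\PP(|w|\ge a/2)\ge a/2$ and $\PP(\cE(w)>4\rho/a)\le a/4$. So, with probability at least $a/4$, the vector $w/|w|$ is a probability on $U$ with energy at most $16\rho/a^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $F(U)=\max(\ell(U)-R,0)\wedge R$, and let $\Delta_V(U)=F(U)-F(U\setminus V)\in[0,R]$. Put $\varphi(y)=e^{-y}-1+y$. We first show that
\begin{equation}\label{eq:jumps}
\sum_V\lambda_V\varphi(\beta\Delta_V(U))\le H_n(\beta,R)\qquad\text{for every set }U .
\end{equation}
This is clear if $F(U)=0$. Otherwise, let $\mu$ be a probability of minimal energy on $U$, and put $\delta_V=\mu(V)-p_V$. Then $\cE(\mu)\le e^{-R}$, so \eqref{eq:disc} gives $\sum_V\lambda_V\delta_V^2\le e^{-R/2}$. We claim that
\begin{equation}\label{eq:one}
\Delta_V(U)\le8(x_V\wedge h)+4Re^{R/8}|\delta_V| .
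\end{equation}
If $x_V>R/8$, the first term is at least $R$. If $x_V\le R/8$ and $e^{x_V}|\delta_V|>1/2$, the second term is at least $R$. In the remaining case, conditioning $\mu$ on the complement of $V$ multiplies its energy by at most $(1-\mu(V))^{-2}$. Hence
\[
\Delta_V(U)\le-2\log(1-\mu(V))=2x_V-2\log(1-e^{x_V}\delta_V)\le2x_V+4e^{x_V}|\delta_V| ,
\]
and \eqref{eq:one} follows. For $y,y'\ge0$ we have $\varphi(y)\le g(y)$, $g(8y)\le64g(y)$ and $g(y+y')\le4g(y)+4y'^2$. Together with \eqref{eq:one}, these inequalities give \eqref{eq:jumps}.

Now consider the bounded martingale $Y_s=\EE[F(U_t)\mid\cF_s]$ for $0\le s\le t$. A shock $V$ at time $s$ decreases it by
\[
\bar\Delta_V(s)=\widetilde\EE\,\Delta_V(U_{s-}\cap\widetilde U),
\]
where $\widetilde\EE$ integrates over an independent copy $\widetilde U$ of $U_{t-s}$. Between shocks, $Y$ increases at rate $\sum_V\lambda_V\bar\Delta_V(s)$. By the convexity of $\varphi$ and \eqref{eq:jumps},
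\[
\frac d{ds}\EE e^{\beta Y_s}=\EE\Big[e^{\beta Y_s}\sum_V\lambda_V\varphi(\beta\bar\Delta_V(s))\Big]\le H_n(\beta,R)\,\EE e^{\beta Y_s}.
\]
Since $F(U_t)=R$ with probability at least $e^{-u}$, it follows that
\[
\beta R-u\le\log\EE e^{\beta F(U_t)}\le\beta\,\EE F(U_t)+tH_n(\beta,R).
\]
Finally, $F(\emptyset)=0$ and $F\le R$. So $\PP(U_t=\emptyset)\le(R-\EE F(U_t))/R$, which gives the stated bound.
\end{proof}

\end{document}
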